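# CONDITIONALLY TIGHT QUASI-POLYNOMIAL APPROXIMATION OF THE METRIC GENERALIZED MINIMUM SPANNING TREE PROBLEM AWAY FROM LOGARITHMIC CLUSTER SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric Generalized Minimum Spanning Tree (GMST) problem with $m$ clusters of size at most $\rho$. Assume that, for some $\delta>0$, 3SAT has no randomized algorithm with running time $2^{O(N^\delta)}$. We show that the best ratio attainable in randomized quasi-polynomial time then has order
$$\min\{\rho,\ \log\rho\,\log m,\ \log^2 m/\log\log m\},$$
provided that $\rho\le(\log m)^{1-\varepsilon}$ or $\rho\ge(\log m)^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The main result is the lower bound, which holds on tree metrics. It shows that the $O(\log\rho\log m)$ guarantee of Garg, Konjevod and Ravi for trees is optimal for $(\log m)^{1+\varepsilon}\le\rho\le 2^{\log m/\log\log m}$. It also removes the Projection Games Conjecture from the tight quasi-polynomial hardness of the Group Steiner Tree and Directed Steiner Tree problems. For arbitrary metrics we give a matching $O(\log\rho\log m)$-approximation with running time $n^{O(\log m)}$.

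**MSC:** 90C27, 68W25, 68Q17, 05C05.

**Keywords:** generalized minimum spanning trees, group Steiner trees, hardness of approximation, LP rounding.

## 1. Introduction

Let $V$ be a set of $n$ nodes, partitioned into *clusters* $V_1,\dots,V_m$, with a cost $c(u,v)$ for each pair of nodes. A *generalized spanning tree* is a tree whose node set consists of one node from each cluster. The GMST problem of Myung, Lee and Tcha [14] asks for a cheapest one. For arbitrary costs it admits no polynomial-time approximation unless $\mathcal P=\mathcal{NP}$. Pop [15], building on work of Slavik, obtained the ratio $2\rho$ under two assumptions, which we keep throughout:

**A1:** every cluster has at most $\rho$ nodes;

**A2:** the costs are positive and obey the triangle inequality.

We ask how the best possible ratio depends on $\rho$. Logarithms are binary, $\rho\ge2$ and $m\ge4$.

By doubling and shortcutting, the problem is within a factor 2 of the Group Steiner Tree problem, in which additional nodes may be used. For that problem Garg, Konjevod and Ravi [6] obtained $O(\log\rho\log m)$ on trees. On general graphs, Hajiaghayi and Yun [9] recently obtained $O(\log n\log m)$ in polynomial time; see also [4], and [19] for the ratio $O(\log^2m)$. Grandoni, Laekhanukit and Li [8] obtained $O(\log^2m/\log\log m)$ in randomized quasi-polynomial time, even for the Directed Steiner Tree problem.

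On the negative side, hypergraph vertex cover gives hardness $\Omega(\rho)$ for $\rho$ up to a small power of $\log m$ [5]. Halperin and Krauthgamer [11] proved hardness $\log^{2-\varepsilon}m$. This was sharpened in [8] to $\Omega(\log^2m/\log\log m)$, assuming the Projection Games Conjecture and the zero-error form of C1 below.

We use two complexity assumptions, of which the second is weaker. Here $N$ is the size of a formula, and algorithms may have bounded error.

**C1:** for some $\delta>0$, 3SAT has no randomized algorithm with running time $2^{O(N^\delta)}$;

**C2:** 3SAT has no randomized quasi-polynomial time algorithm.

**Definition 1.** *A randomized algorithm has ratio $\alpha$ if, with probability at least $2/3$, it returns a generalized spanning tree of cost at most $\alpha\, OPT$. We put*
$$\psi(\rho,m)=\min\Big\{\rho,\ \log\rho\,\log m,\ \frac{\log^2m}{\log\log m}\Big\}.$$

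**Theorem 1.** *Assume C1, and fix $0<\varepsilon<1$ and $s\ge1$. There is $\gamma>0$ with the following property. Let $\rho=\rho(m)$ be computable in time polynomial in $m$, and suppose that for all large $m$*
$$\rho\le(\log m)^{1-\varepsilon}\quad\text{or}\quad\rho\ge(\log m)^{1+\varepsilon}.\tag{1}$$
*Then no randomized algorithm that runs in time $2^{O(\log^s|I|)}$ on instances $I$ has ratio $\gamma\psi(\rho,m)$ for all large $m$, even if $c$ is a tree metric. If in addition $\rho\le2^{(\log m)^{1-\varepsilon}}$, then C2 can replace C1.*

**Theorem 2.** *Under A1 and A2, the GMST problem has a randomized algorithm with ratio $O(\log\rho\log m)$ and running time $n^{O(\log m)}$ times a polynomial in the input length.*

Together with [15] and [8], Theorem 2 gives the ratio $O(\psi)$ in quasi-polynomial time. By Theorem 1, under C1 and (1), the ratio $o(\psi)$ is impossible. The same reduction gives the following.

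**Corollary 1.** *Theorem 1 also holds for the Group Steiner Tree problem on trees. Under C1, neither that problem nor the Directed Steiner Tree problem with $m$ terminals has a randomized quasi-polynomial time algorithm with ratio $o(\log^2m/\log\log m)$.*

Composing an instance with itself along a tree, and sampling the groups at random, are ideas from [10, 11]. The reduction of [11] places a label cover instance of very small soundness on every level. We show that a *constant* gap suffices on all levels but the first. Each further level then multiplies the cluster size by only 3, and small soundness is paid for only once.

## 2. A negative result: the dependence on the cluster size

Throughout this section $\varphi$ is a 3SAT formula of size $N$.

### 2.1 A tree that loses coverage on every level

The PCP theorem [1] and Schaefer's clause gadget for 1-in-3 satisfiability [17] give a constant $\eta\in(0,1]$ and a polynomial-time construction of a set $U$ and a list of subsets of $U$, each with at most three elements, such that:

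- if $\varphi$ is satisfiable, some $Y\subseteq U$ meets every listed set exactly once;
- otherwise, every $Y\subseteq U$ fails to do so for at least an $\eta$ fraction of the list.

Let $e$ be a uniformly random listed set, and put $\mu(u)=\Pr[u\in e]$. We define rooted trees $T_j$ and random sets $G_j$ of leaves.

The tree $T_1$ is one edge of length 1, and $G_1$ consists of its leaf. For $j>1$, start with an edge of length 1 leaving the root. At its other end attach, for each $u\in U$, a copy of $T_{j-1}$ with all lengths multiplied by $\mu(u)$. To draw $G_j$, draw $e$ and take the union, over $u\in e$, of independent samples of $G_{j-1}$ in copy $u$.

Thus $|G_j|\le3^{j-1}$ and $|T_j|\le N^{O(j)}$. Subtrees will always contain the root. Put $\theta=2^{-13}\eta^2$.

**Lemma 1.** *If $\varphi$ is satisfiable, some subtree of $T_j$ of length $j$ meets every possible $G_j$. Otherwise, a subtree of length $L$ meets $G_j$ with probability at most $L/(\theta j^2)$.*

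**Proof.** If $Y$ meets every listed set exactly once, then $\sum_{u\in Y}\mu(u)=1$. Recursively using the copies indexed by $Y$ proves the first claim.

Suppose that $\varphi$ is unsatisfiable, and put $\beta=\eta/128$. For a subtree that meets $G_j$ with probability $q$, define $\kappa=q/(1-\beta q)$, so that $q\le\kappa\le2q$. We prove $\kappa\le L/(\theta j^2)$ by induction. This is clear if $j=1$ or $q=0$.

Otherwise let $L_u,q_u,\kappa_u$ describe the part of the subtree in copy $u$, before scaling. Then $L=1+\sum_u\mu(u)L_u$. Put
$$Z=\sum_{u\in e}\kappa_u,\qquad P=\sum_{\{u,u'\}\subseteq e}\kappa_u\kappa_{u'},\qquad K=\mathbb EZ=\sum_u\mu(u)\kappa_u>0,$$
where the middle sum is over pairs of distinct elements. Since $|e|\le3$, inclusion and exclusion give
$$1-\prod_{u\in e}(1-q_u)\le\sum_{u\in e}q_u-\frac23\sum_{\{u,u'\}\subseteq e}q_uq_{u'}.$$
Moreover, $\kappa_u/2\le q_u=\kappa_u/(1+\beta\kappa_u)\le\kappa_u-\beta(1-2\beta)\kappa_u^2$. Taking expectations and using $\sum_{u\in e}\kappa_u^2=Z^2-2P$, we obtain
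$$q\le K-\beta(1-2\beta)\,\mathbb E[Z^2-2P]-\tfrac16\mathbb EP
\le K-\beta(1-2\beta)K^2-\tfrac\beta2\,\mathbb E[(Z-K)^2+P].\tag{2}$$

Let $Y=\{u:\kappa_u>K/2\}$. We claim that $(Z-K)^2+P\ge K^2/16$ whenever $|e\cap Y|\ne1$.

- If $|e\cap Y|\ge2$, then $P\ge K^2/4$.
- If $Z\le3K/4$, then $(Z-K)^2\ge K^2/16$.
- If $e\cap Y=\emptyset$ and $Z>3K/4$, then $2P\ge Z(Z-K/2)\ge3K^2/16$.

The event $|e\cap Y|\ne1$ has probability at least $\eta$. Hence (2) gives
$$q\le K-\beta(1-2\beta+\eta/32)K^2=K-(\beta+\theta)K^2\le\frac K{1+(\beta+\theta)K}.$$
Equivalently, $1/\kappa\ge1/K+\theta$. By induction $K\le(L-1)/(\theta(j-1)^2)$, so the Cauchy–Schwarz inequality yields
$$\frac1\kappa\ge\theta\Big(\frac{(j-1)^2}{L-1}+1\Big)\ge\frac{\theta j^2}L.\qquad■$$

### 2.2 Hitting systems

The factor $\log m$ will come from a single level placed above $T_j$.

**Definition 2.** *An $(f,g,h)$-system for $\varphi$ consists of a finite set $X$, positive weights $w$ on $X$, and a random nonempty set $e\subseteq X$ with $|e|\le f$, such that:*

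- *if $\varphi$ is satisfiable, some set of weight at most 1 meets every possible $e$;*
- *otherwise, every set of weight at most $g$ is disjoint from $e$ with probability at least $2^{-h}$.*

*Its size is the time needed to list $X$ and $w$ and to draw $e$.*

**Lemma 2.** *An outer $(f,g,h)$-system and an inner $(f',g',h')$-system give an $(ff',gg',h+fh')$-system whose size is polynomial in their sizes.*

**Proof.** Use $X\times X'$ with product weights. Draw $e$, draw independent inner sets $e'_x$ for $x\in e$, and take $\bigcup_{x\in e}\{x\}\times e'_x$. In the satisfiable case use the product of the two solutions.

In the other case, let $Y$ have weight at most $gg'$. The elements $x$ whose fibre in $Y$ has inner weight above $g'$ have total weight at most $g$. With probability at least $2^{-h}$ the set $e$ avoids them. Each $e'_x$ then avoids its fibre with probability at least $2^{-h'}$, independently. ■

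The next lemma is a variant of the lemma on intersecting families in [5]. For a finite set $\Sigma$ and an integer $k\ge4$, let $\mu_k$ be the law of a random subset of $\Sigma$ that contains each element independently with probability $2/k$.

**Lemma 3.** *If $\mu_k(\mathcal F)\ge1/2$, there are $F_1,\dots,F_k\in\mathcal F$ whose union omits at most $3k$ elements of $\Sigma$.*

**Proof.** We generate $k$ sets, each with law $\mu_k(\cdot\mid\mathcal F)$, deciding one element $\sigma$ at a time. Let $q_i$ be the conditional probability that $\sigma\in F_i$, given the earlier decisions for $F_i$.

If $\sum_iq_i\ge1$, couple the $k$ decisions so that at least one set receives $\sigma$. To do so, place consecutive arcs of lengths $q_i$ on a circle of length 1 and choose a uniform point. Otherwise call $\sigma$ *bad* and decide independently.

Let $D$ denote relative entropy between Bernoulli laws, with natural logarithms. By the chain rule,
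$$\mathbb E\sum_\sigma\sum_iD(q_i\|2/k)=k\ln\frac1{\mu_k(\mathcal F)}\le k\ln2.$$
For a bad element, convexity and monotonicity give $\sum_iD(q_i\|2/k)\ge kD(1/k\|2/k)\ge1-\ln2$. The expected number of bad elements is therefore at most $k\ln2/(1-\ln2)<3k$. Only bad elements can be omitted. ■

The two constructions below are versions of those of Lund and Yannakakis [13] and of Dinur, Guruswami, Khot and Regev [5].

**Lemma 4.** *There is an integer constant $c_0\ge1$ such that for every $k\ge4$ one can construct*

*(a) a $(k^{c_0},k/8,2k)$-system $\mathcal A_k$ of size $N^{O(\log k)}$;*

*(b) a $(2k,k/32,k^{c_0})$-system $\mathcal B_k$ of size $N^{O(\log k)}2^{O(k^{c_0})}$.*

**Proof.** By [1] and Raz's parallel repetition theorem [16], in time $N^{O(\log k)}$ we can construct a bipartite graph without isolated vertices, a label set $\Sigma$ of size $k^{O(1)}$, and a map $\pi:\Sigma\to\Sigma$ for each edge $uv$. A labelling satisfies $uv$ if $\pi$ maps the label of $u$ to that of $v$. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a $1/(36k^2)$ fraction.

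In the latter case, choosing labels at random from lists shows the following.

(∗) If some vertices $u$ receive lists $B_u\subseteq\Sigma$ of size at most $3k$, then at most $1/4$ of all edges have lists at both ends with $\pi(B_u)\cap B_v\neq\emptyset$.

Let $\nu(u)$ be the probability that a random edge contains $u$. Then $\sum_u\nu(u)=2$.

(a) The elements are the pairs $(u,\sigma)$, with weight $\nu(u)/2$. Draw an edge $uv$ and a uniformly random $A\subseteq\Sigma$, and put
$$e=\{(u,\sigma):\pi(\sigma)\in A\}\cup\{(v,\tau):\tau\notin A\}.$$
A satisfying labelling gives a set of weight 1 that meets every $e$.

In the unsatisfiable case, a set of weight at most $k/8$ defines lists with $\mathbb E(|B_u|+|B_v|)\le k/4$. By Markov's inequality and (∗), at least half of the edges have $|B_u|+|B_v|\le k$ and $\pi(B_u)\cap B_v=\emptyset$. On such an edge, $A$ contains $B_v$ and avoids $\pi(B_u)$ with probability at least $2^{-k}$. The set then misses $e$.

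(b) The elements are the pairs $(u,F)$ with $F\subseteq\Sigma$, with weight $k\nu(u)\mu_k(F)/4$. Draw an edge $uv$. Then draw uniformly a tuple $(F_1,\dots,F_k,F_1',\dots,F_k')$ among those for which every $\sigma\in\Sigma$ has $\sigma\in\bigcup F_i$ or $\pi(\sigma)\in\bigcup F'_i$. Let $e$ consist of all $(u,F_i)$ and $(v,F_i')$. For a satisfying labelling, the pairs $(u,F)$ in which $F$ contains the label of $u$ have total weight 1 and meet every $e$.

In the unsatisfiable case, let $Y$ have weight at most $k/32$, and write $Y_u=\{F:(u,F)\in Y\}$. Then $\sum_u\nu(u)\mu_k(Y_u)\le1/8$. So at least $3/4$ of the edges have $\mu_k(Y_u)\le1/2$ at both ends. For each such vertex $u$, Lemma 3 gives $k$ sets outside $Y_u$ whose union omits a list $B_u$ of size at most $3k$.

By (∗), at least half of all edges have both lists and satisfy $\pi(B_u)\cap B_v=\emptyset$. On such an edge the $2k$ chosen sets form an admissible tuple. It is drawn with probability at least $2^{-2k|\Sigma|}$.

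It remains to choose $c_0$ so that $2k|\Sigma|+1\le k^{c_0}$ for all $k\ge4$. ■

### 2.3 The reduction

**Proposition 1.** *Take an $(f,g,h)$-system on $X$ and an integer $H\ge1$. Put $n_0=1+|X||T_H|$, and let $m\ge1+2^{h+2}n_0$. In randomized time polynomial in $m$ and the size of the system, one can construct a GMST instance on a tree metric, with $m$ clusters of size at most $f3^{H-1}$, such that:*

- *if $\varphi$ is satisfiable, then $OPT\le4H$;*
- *otherwise $OPT>\theta gH^2/2$ with probability at least $9/10$.*

**Proof.** At a common root $r$, join one copy of $T_H$ for each $x\in X$, scaled by $w(x)$. To draw a *group*, draw $e$ and take the union, over $x\in e$, of independent samples of $G_H$ in copy $x$.

Draw $m-1$ groups independently. For each group and each leaf in it, attach a new node to that leaf by an edge of length $1/m$. The new nodes of a group form a cluster, and $\{r\}$ is one more cluster. Costs are distances in the tree.

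If $\varphi$ is satisfiable, Lemma 1 gives a subtree of length at most $H$ that meets every group. Adding pendant edges, doubling and shortcutting gives $OPT\le2(H+1)\le4H$.

Otherwise, fix a subtree of length at most $\theta gH^2/2$. Draw $G_H$ independently in *every* copy, and let $Y$ consist of those $x$ whose sample meets the subtree. By Lemma 1, $\mathbb E\,w(Y)\le g/2$, so $w(Y)\le g$ with probability at least $1/2$. An independent $e$ then misses $Y$ with probability at least $2^{-h}$. Thus the subtree misses a random group with probability at least $2^{-h-1}$.

There are at most $2^{n_0}$ subtrees. The probability that some subtree this short meets all $m-1$ groups is therefore at most $2^{n_0}\exp(-2n_0)<1/10$. Every generalized spanning tree yields a subtree of no greater length that meets all the groups. ■

**Proof of Theorem 1.** Let $N$ be large, and let $\ell\ge\log^2N$ be an integer to be fixed later. Put $m=2^\ell$, $\rho=\rho(m)$ and $t=\lceil2c_0^2/\varepsilon\rceil$. Implied constants may depend on $\varepsilon$. By Lemma 2, the $t$-fold product $\mathcal B_k^t$ is a system with parameters
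$$\big((2k)^t,\ (k/32)^t,\ k^{c_0}(2k)^t\big).$$

*Case 1: $\rho\le\ell^{1-\varepsilon}$.* Choose $\gamma<8^{-t}$. We may then assume $\rho\ge8^t$, since no ratio is below 1. Take $H=1$ and the system $\mathcal B_k^t$, where $k$ is the largest integer with $(2k)^t\le\rho$. Then
$$f\le\rho,\qquad g=\Omega(\rho),\qquad h\le\rho^{1+\varepsilon/2}\le\ell/4.$$

*Case 2: $\rho\ge\ell^{1+\varepsilon}$.* Let $k$ be the largest integer with $12\cdot2^tk^{t+c_0}\le\ell$. Use $\mathcal B_k^t$ as the outer system and $\mathcal A_{k^{c_0}}$ as the inner one. Then
$$f=(2k)^tk^{c_0^2}\le\ell^{1+\varepsilon/2},\qquad g=\Omega(\ell),\qquad h\le3\cdot2^tk^{t+c_0}\le\ell/4.$$
In particular $\rho/f\ge\rho^{\varepsilon/4}$. Put
$$H=\Big\lfloor\min\Big\{\frac\varepsilon4\log_3\rho,\ \frac{c_1\ell}{\log N}\Big\}\Big\rfloor,$$
where the constant $c_1>0$ is small enough that $|T_H|\le2^{\ell/4}$. Then $H\ge1$ and $f3^{H-1}\le\rho$.

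In both cases $k^{c_0}\le\sqrt\ell$. So the logarithm of the size of the system is $O(\log N\log\ell+\sqrt\ell)=o(\ell)$, and Proposition 1 applies. In time $2^{O(\ell)}$ it produces an instance with gap
$$\theta gH/8=\Omega\big(\min\{\rho,\ \ell\log\rho,\ \ell^2/\log N\}\big).\tag{3}$$
An algorithm whose ratio is at most this gap decides $\varphi$ with bounded error: accept if it returns a generalized spanning tree of cost at most $\theta gH^2/2$. The total time is $2^{O(\ell^s)}$.

Under C1, take $\ell=\lceil N^{\delta/s}\rceil$. Then $\log N=O(\log\ell)$, with a constant depending on $\delta$ and $s$. So (3) is $\Omega(\psi)$, and the time is $2^{O(N^\delta)}$, a contradiction for small $\gamma$.

If $\log\rho\le\ell^{1-\varepsilon}$, take instead $\ell=\lceil(\log N)^{2/\varepsilon}\rceil$. Then $\ell/\log N\ge\log\rho$, so (3) is again $\Omega(\psi)$. The time is now quasi-polynomial, contradicting C2. ■

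**Proof of Corollary 1.** The proof of Proposition 1 gives the same two bounds for the cheapest subtree that meets all clusters. For the directed problem, orient the tree away from $r$ and add one terminal per cluster, with arcs of cost zero from its nodes. For the last assertion take $\rho(m)=m$. ■

## 3. An approximation algorithm for arbitrary metrics

As in [3, 8], we enumerate recursive decompositions of a walk, and we round an LP over them as in [6, 8]. The usual analysis loses a factor equal to the depth $\Theta(\log m)$. We reduce this loss to $O(\log\rho)$ in two ways.

First, we split walks according to the distance from a reference vertex, an idea used for orienteering in [2]. Second, we buy connections to heavily used regions outright, which is a version of the threshold rounding in [15] applied at every scale.

### 3.1 A linear programming formulation

Guess a node $r$ of an optimal tree and a number $B\in[OPT,2OPT]$. It suffices to try the values $2^jc(u,v)$ with $0\le j\le\lceil\log m\rceil$. Delete the nodes at cost more than $B$ from $r$.

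Form an unweighted graph $\Gamma$ by joining each remaining pair $u,v$ with a path of $\lceil mc(u,v)/B\rceil$ edges. Attach to $r$ a further path of $\lambda_0$ edges, ending at $r'$, where $\lambda_0$ is the power of two in $[2m,4m)$. Write $d$ for distance in $\Gamma$. On the original nodes, $c\le(B/m)d$.

A *label* is a tuple $(\lambda,p,s,t)$, where the *span* $\lambda\ge1$ is a power of two and $p,s,t$ are vertices of $\Gamma$ with
$$d(p,t)=d(p,s)+\lambda,\qquad d(s,t)\le5\lambda.$$

We build a rooted tree $\mathcal T$ whose levels alternate between *pieces* and *options*. Its root is a piece labelled $(\lambda_0,r,r,r')$. A piece $a$ with label $(\lambda,p,s,t)$, also written $(\lambda_a,p_a,s_a,t_a)$, has the following options.

- If $\lambda\ge2$, there is a *split* for every $z$ such that $(\lambda/2,p,s,z)$ and $(\lambda/2,p,z,t)$ are labels. Its two children carry these labels.
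- There is one *restart*. If $\lambda\ge2$, its children are $8m$ copies of every label $(\lambda/2,s',s',t')$ with $d(s,s')\le5\lambda$. If $\lambda=1$, it has a *leaf* $b$ for every original node $v$ with $d(s,v)\le5$. A leaf is a piece with $s_b=v$, span $1/2$ and no options.

The *parent* of a piece is the nearest piece above it. The root and the children of restarts are called *heads*. The tree has $n^{O(\log m)}$ nodes, and
$$d(s_a,s_b)\le5\lambda_a\ \text{ if $a$ is the parent of $b$},\qquad d(s_a,s_b)\le10\lambda_a\ \text{ if $b$ is below $a$}.\tag{4}$$

We use a variable $x_u\ge0$ for every node $u$ of $\mathcal T$. Let $y_i(u)$ be the sum of $x_b$ over the leaves $b$ in the subtree of $u$ that have $s_b\in V_i$.

**Problem LP:**
$$\begin{aligned}
&x_{\rm root}=y_i({\rm root})=1 &&\text{for all } i,\\
&\textstyle\sum_{o\text{ option of }a}x_o=x_a &&\text{for every non-leaf piece } a,\\
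&x_b=x_o &&\text{for every child $b$ of a split } o,\\
&x_b\le x_o &&\text{for every child $b$ of a restart } o,\\
&y_i(u)\le x_u &&\text{for all } i,u,\\
&\textstyle\sum_{b\text{ head}}\lambda_bx_b\le17m.
\end{aligned}$$

**Lemma 5.** *For the correct guesses, Problem LP is feasible.*

**Proof.** The optimal tree uses fewer than $2m$ edges of $\Gamma$. Walk around it from $r$ and continue to $r'$. This walk has at most $8m$ edges.

Say that a subwalk *fits* $(\lambda,p,s,t)$ if it starts at $s$, visits $t$, and stays within $5\lambda$ of $s$. The whole walk fits the root. Given a fitting subwalk with $\lambda\ge2$, cut it at its first vertex $z$ with $d(p,z)=d(p,s)+\lambda/2$. If both parts stay within $5\lambda/2$ of their starting points, they fit the children of the split at $z$, and we choose that split.

Otherwise the subwalk has diameter above $5\lambda/2$, and we choose the restart. Traverse the subwalk, ending a part whenever the distance from the start of that part reaches $\lambda/2$. Append any remainder to the last part. If there are $k$ parts, the diameter is at most $(k+2)\lambda/2$, so $4\le k\le8m$. The parts fit distinct children of the restart.

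At span 1, choose the restarts. For each node of the optimal tree, choose its leaf below one subwalk that visits it. Set $x=1$ on all chosen nodes and $x=0$ elsewhere.

Only the last constraint needs checking. A split preserves the sum of the current spans. A restart at span at least 2 increases this sum by at least half of the total span of its new heads. At span 1 the sum is at most $8m$, since the subwalks are edge-disjoint and nonempty. So the non-leaf heads have total span at most $16m$, and the leaves add $m/2$. ■

### 3.2 The algorithm

Fix a feasible $x$ and discard the nodes of value zero. To *sample a strand* from a non-leaf piece $a$, choose an option $o$ with probability $x_o/x_a$. If it is a split, continue independently from both children. If it is a restart, stop.

The pieces at which sampling stops have consecutive endpoints, and their spans sum to $\lambda_a$. Joining these endpoints by shortest paths gives the *walk* of the strand. It has at most $5\lambda_a$ edges and contains $s_b$ for every sampled piece $b$.

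**Procedure Grow($a$).**

1. Sample a strand from $a$ and buy its walk $P$. Let $\mathcal D$ be the set of pieces below the sampled restarts. For $b\in\mathcal D$ below the sampled restart $o$, put $\xi_b=x_b/x_o\le1$.

2. For a vertex $v$ of $\Gamma$ and a power of two $\lambda\ge1$, say that $(v,\lambda)$ *counts* the pieces $b\in\mathcal D$ with $\lambda_b=\lambda$ and $d(v,s_b)\le10\lambda$. Call $(v,\lambda)$ *heavy* if these pieces have total $\xi$-value at least $1/12$.

3. Initialize $\Delta(u)=d(u,P)$. While some heavy pair $(v,\lambda)$ is not yet a *hub* and satisfies $\Delta(v)\le42\lambda$, make it a hub and replace every $\Delta(u)$ by $\min\{\Delta(u),d(u,v)+\lambda\}$.

4. Scan the hubs by nondecreasing $\lambda$. Select $(v,\lambda)$ if $v$ is at distance more than $40\lambda$ from $P$ and from all previously selected vertices. Connect the selected vertices to $P$ by a minimum spanning tree in the shortest-path metric of $\Gamma/P$. Buy these paths, and let $F$ be their union with $P$.

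5. Call a non-leaf piece $b$, sampled or in $\mathcal D$, *covered* if $\Delta(s_b)\le11\lambda_b$. Leaves are uncovered. The *frontier* consists of the uncovered pieces of $\mathcal D$ with a covered parent. *Activate* each frontier piece $b$ independently with probability $\xi_b$, and if it is activated, buy a shortest path from $s_b$ to $F$.

Put $J=\lceil\log\rho\rceil+1$. In one *run*, the root is activated in generation 0. We call Grow on every activated non-leaf piece of generation $j<J$, and the pieces that it activates have generation $j+1$. The edges bought form a connected graph containing $r$.

**Algorithm "Round the decomposition tree"**

**Input:** A GMST instance satisfying A1 and A2.

**Output:** A generalized spanning tree, or failure.

1. For each guess $(r,B)$ for which Problem LP is feasible, take the union of $\lceil128J\ln(4m)\rceil$ independent runs.
2. If the union meets every cluster, choose one of its nodes from each cluster and compute their minimum spanning tree under $c$.
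3. Return the cheapest tree found.

### 3.3 Auxiliary results

Consider one call of Grow, and condition on its strand. The function $\Delta$ is 1-Lipschitz, and all sampled pieces are covered. By (4), the parent of a covered piece $b\in\mathcal D$ has $\Delta$-value at most $21\lambda_b$ at its start, so it is covered too. Therefore every leaf in $\mathcal D$ lies in the subtree of exactly one frontier piece. Also by (4),
$$\Delta(s_b)\le32\lambda_b\quad\text{for every frontier piece } b.\tag{5}$$

**Lemma 6.** *For every node $v$, the non-leaf frontier pieces that have a leaf for $v$ below them have total $\xi$-value at most $1/2$.*

**Proof.** Such a piece, of span $\lambda$, is counted by $(v,\lambda)$. Since it is uncovered and satisfies (5), we have $\lambda<\Delta(v)\le42\lambda$. This leaves at most six possible spans. For none of them is $(v,\lambda)$ heavy, because it would then be a hub and $\Delta(v)\le\lambda$. Each span thus contributes less than $1/12$. ■

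Let $\Lambda$ be the sum of $\xi_b\lambda_b$ over the heads $b\in\mathcal D$ with a covered parent.

We use the following consequence of the parsimonious property [7] (see also [15, Section 3.3]). Suppose that nonnegative edge values $z$ give value at least 1 to every cut separating a terminal set. Then a minimum spanning tree of the terminals, in the shortest-path metric, costs at most twice the cost of $z$. The selection of disjoint balls in Step 4 is the filtering technique of [18].

**Lemma 7.** *Step 4 buys $O(\Lambda)$ edges, and $d(u,F)\le40\Delta(u)$ for all $u$.*

**Proof.** Every hub $(v,\lambda)$ has $d(v,F)\le40\lambda$, which gives the second claim. For the first, we construct a fractional solution.

*Strands near a hub.* For each non-leaf head $b\in\mathcal D$ and each possible strand $S$ from $b$, put $\omega(S)=\xi_b\Pr[S]$. For any non-leaf piece $b'\in\mathcal D$, the strands containing $b'$ have total weight $\xi_{b'}$.

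For a hub $h=(v,\lambda)$, let $\mathcal S_h$ be the set of these strands that contain a piece counted by $h$. In one strand, the values $d(p,s_{b'})$ of the pieces of span $\lambda$ are at least $\lambda$ apart. So a strand contains at most 21 counted pieces, and $\omega(\mathcal S_h)\ge1/252$. For each $S\in\mathcal S_h$, fix a *contact* with $h$: a vertex of its walk within $10\lambda$ of $v$.

Counted pieces are covered. Hence the head $b$ of any $S\in\mathcal S_h$ is covered and contributes to $\Lambda$. Also $d(v,s_b)\le20\lambda_b$ by (4). So just before $h$ became a hub, we had $\Delta(s_b)\le62\lambda_b$.

*Links.* We define a random *link* from $s_b$. If $d(s_b,P)\le62\lambda_b$, it is a shortest path to $P$. Otherwise take the earliest hub $h'=(v',\lambda')$ with $d(s_b,v')+\lambda'\le62\lambda_b$. Choose $S'\in\mathcal S_{h'}$ with probability proportional to $\omega$, and let the link be a shortest path to its contact with $h'$.

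The link has $O(\lambda_b)$ edges. Moreover, $h'$ precedes every hub $h$ for which $\mathcal S_h$ contains a strand from $b$.

For each $S\in\bigcup_h\mathcal S_h$, put value $1008\,\omega(S)$ on its walk and the same value, in expectation, on the link from its head. Call the resulting edge values $z$. Their sum is $|z|=O(\Lambda)$.

*Cuts.* Let $W$ be a vertex set disjoint from $P$. Say that $h$ is *inside* $W$ if at least half of $\mathcal S_h$, by weight, has its contact with $h$ in $W$. We claim that if some hub is inside $W$, then the cut of $W$ has $z$-value at least 1.

Take the earliest such hub $h$, and a strand $S\in\mathcal S_h$ with contact in $W$. Either its walk crosses the cut, or its link starts in $W$. In the latter case the link ends outside $W$ with probability at least $1/2$, since it leads to $P$ or to a contact with an earlier hub. The cut therefore has value at least $1008\cdot\frac1{252}\cdot\frac12\cdot\frac12=1$.

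*Connecting the selected hubs.* For the selected hubs $(v,\lambda)$, the balls of radius $20\lambda$ around $v$ are disjoint from one another and from $P$. Apply the claim to the balls around $v$ of integer radii $10\lambda\le j<20\lambda$. All these cuts are edge-disjoint, so $10\sum_{\rm selected}\lambda\le|z|$.

For each selected hub $h=(v,\lambda)$, add value 2, in expectation, on a shortest path from $v$ to the contact of an $\omega$-random member of $\mathcal S_h$. This adds at most $2|z|$ in total. Now let $W$ contain a selected vertex $v$ and avoid $P$. Either its hub is inside $W$, or the new path crosses the cut with probability at least $1/2$. In both cases the cut has value at least 1. The quoted bound, applied in $\Gamma/P$, completes the proof. ■

## 4. Performance bounds

**Lemma 8.** *A run buys $O(m)$ edges in expectation.*

**Proof.** Let $M(a)$ be the sum of $\lambda_bx_b/x_a$ over the heads $b$ strictly below $a$. We show inductively that Grow($a$), together with its later calls, buys at most $5\lambda_a+CM(a)$ edges in expectation, for an absolute constant $C$.

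Step 1 buys at most $5\lambda_a$ edges. Condition on its strand. The nearest head at or above a frontier piece has a covered parent. Within any strand, the frontier pieces are incomparable, so their spans sum to at most the span of the head. Therefore
$$\sum_{b\text{ frontier}}\xi_b\lambda_b\le\Lambda.$$
By (5) and Lemma 7, Steps 4 and 5 and the terms $5\lambda_b$ of the later calls together cost at most $C\Lambda$ in expectation, for a suitable $C$.

Each head in $\mathcal D$ either has a covered parent or lies strictly below one frontier piece. Hence
$$\Lambda+\sum_{b\text{ frontier}}\xi_bM(b)=\sum_{b\in\mathcal D\text{ head}}\xi_b\lambda_b.$$
The expectation of the right side over the strand is $M(a)$, which closes the induction. At the root, $\lambda_0<4m$ and $M\le17m$. ■

**Lemma 9.** *A run meets any given cluster $V_i$ with probability at least $1/(128J)$.*

**Proof.** Put $q(u)=y_i(u)/x_u\le1$. Call an activated piece *terminal* if it is a leaf or has generation $J$. Sampling and activation preserve $q$ in expectation. So, given that a piece $u$ is sampled or activated, the terminal pieces in its subtree have expected total $q$-value $q(u)$.

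Let $Z$ be the total $q$-value of all terminal pieces, and let $X\le Z$ be the number of activated leaves for nodes of $V_i$. Then $\mathbb EZ=1$.

*First moment.* Fix $v\in V_i$. By Lemma 6, the expected number of activated non-leaf pieces of generation $J$ with a leaf for $v$ below them is at most $2^{-J}$. Thus
$$\mathbb EX\ge1-\rho2^{-J}\ge1/2.$$

*Second moment.* For an activated piece $a$, let $Z_a$ be its contribution to $Z$. If $a$ is terminal, then $Z_a^2\le q(a)$. Otherwise let $\zeta$ be the sum of $q(o)$ over the restarts sampled in Grow($a$). Independent activation gives
$$\mathbb E[Z_a^2\mid\text{strand}]\le\zeta^2+\sum_{b\text{ frontier}}\xi_b\,\mathbb EZ_b^2,$$
where the last expectations are conditional on $b$ being activated. The two sides of a split are sampled independently, so
$$\mathbb E\zeta^2\le q(a)+2\,\mathbb E\sum q(b')q(b''),$$
where the sum is over the splits of the strand, with children $b',b''$. Each generation has expected total $q$-value at most 1. Unrolling the recursion gives
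$$\mathbb EZ^2\le J+1+2\,\mathbb E\sum_{\text{all sampled splits}}\min\{q(b'),q(b'')\}.\tag{6}$$

We bound the last sum using the weighted majority method [12]. Along each path down from the root, maintain weights on the nodes of $V_i$, initially all 1. At a sampled split with reference vertex $p$ and midpoint $z$, node $v$ votes for the first child if $d(p,v)<d(p,z)$, and for the second otherwise.

Designate as *unfavoured* a child that receives at most half of the weighted vote. On entering either child, halve the weights of the nodes that voted for the other one. Entering an unfavoured child multiplies the total weight by at most $3/4$.

Consider the path to a terminal piece with $q>0$. Its subtree contains a leaf for some $v\in V_i$. We claim that $v$ votes wrongly at most five times in each sampled strand on this path.

Within a strand, the intervals $[d(p,s_b),d(p,t_b)]$ along the path are obtained by repeated halving. After the first wrong vote, $d(p,v)$ lies outside the interior of the current interval. A second wrong vote, leading to span $\lambda$, puts $d(p,v)$ at distance at least $\lambda$ from the interval. This distance never decreases afterwards, and by (4) it is at most ten times the current span. So at most three more splits follow, which proves the claim.

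The path meets at most $J$ sampled strands. If it enters $R$ unfavoured children, then $2^{-5J}\le\rho(3/4)^R$, and so $R\le15J$. Since $q$ is preserved in expectation,
$$\mathbb E\sum_{b\text{ unfavoured}}q(b)=\mathbb E\sum_{b\text{ terminal}}q(b)R(b)\le15J,$$
where $R(b)$ is the number of unfavoured children on the path to $b$.

Now (6) gives $\mathbb EX^2\le\mathbb EZ^2\le32J$. Consequently
$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{128J}.\qquad■$$

**Proof of Theorem 2.** Take the correct guesses. By Lemma 9, the union of the runs misses some cluster with probability at most $1/4$. By Lemma 8 and Markov's inequality, it has $O(mJ\log m)$ edges except with probability $1/12$.

The union is connected and $c\le(B/m)d$. Doubling and shortcutting therefore give, with probability at least $2/3$,
$$APP\le\frac{2B}m\cdot O(mJ\log m)=O(\log\rho\log m)\,OPT.$$
Every step takes time polynomial in $|\mathcal T|=n^{O(\log m)}$ and the input length. ■

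We have not determined the order of the best ratio when $\rho=(\log m)^{1+o(1)}$. Also, Theorem 2 does not run in polynomial time. For polynomial time, the lower bound of Theorem 1 is matched by [15] on all metrics when $\rho\le(\log m)^{1-\varepsilon}$, and by [6] on tree metrics when $(\log m)^{1+\varepsilon}\le\rho\le2^{\log m/\log\log m}$.

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998), 501–555.

[2] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM J. Comput. 37 (2007), 653–670.

[3] C. Chekuri and M. Pál, A recursive greedy algorithm for walks in directed graphs, FOCS 2005.

[4] Q. Chen and W. Zhu, Almost tight approximation algorithm for Group Steiner Tree, arXiv:2612.22755, 2026.

[5] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005), 1129–1146.

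[6] N. Garg, G. Konjevod and R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (2000), 66–84.

[7] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Math. Programming 60 (1993), 145–166.

[8] F. Grandoni, B. Laekhanukit and S. Li, $O(\log^2k/\log\log k)$-approximation algorithm for Directed Steiner Tree: a tight quasi-polynomial time algorithm, STOC 2019; SIAM J. Comput. 52 (2023).

[9] M. Hajiaghayi and C. Yun, Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree, arXiv:2612.22610, 2026.

[10] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang, Integrality ratio for group Steiner trees and directed Steiner trees, SIAM J. Comput. 36 (2007), 1494–1511.

[11] E. Halperin and R. Krauthgamer, Polylogarithmic inapproximability, STOC 2003.

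[12] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, Inform. and Comput. 108 (1994), 212–261.

[13] C. Lund and M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994), 960–981.

[14] Y.S. Myung, C.H. Lee and D.W. Tcha, On the generalized minimum spanning tree problem, Networks 26 (1995), 231–241.

[15] P.C. Pop, Approximation results for the generalized minimum spanning tree problem, Bul. Ştiinţ. Univ. Baia Mare, Ser. B 18 (2002), 95–104.

[16] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998), 763–803.

[17] T.J. Schaefer, The complexity of satisfiability problems, STOC 1978.

[18] D.B. Shmoys, É. Tardos and K. Aardal, Approximation algorithms for facility location problems, STOC 1997.

[19] Group Steiner Tree and Directed Submodular Orienteering, arXiv:2612.31745, 2026.
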